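# Exact Bayesian Inference Forgetting and the Bernstein–von Mises Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When a record is withdrawn from a Bayesian model, each stored posterior sample should become a sample from the posterior that never saw the record. Influence functions achieve this only approximately. This paper determines the cost of doing it exactly, given one posterior sample, access to the $n$ retained records, and no other stored state. For smooth likelihoods on a compact parameter space, we construct an algorithm that is exact on every dataset. It reads $O(1)$ records in expectation whenever the empirical loss has a well-separated, nondegenerate interior minimizer. No convexity is needed. With an $\alpha$-Hölder Hessian, the optimal cost is $\Theta(n^{(1-\alpha)/2})$. For possibly singular models on a finite data space, we prove a dichotomy: exact forgetting costs $o(\sqrt n)$ if and only if the posterior is asymptotically Gaussian in function space. For an overfitted mixture and a Bayesian neural network the cost is $\Theta(\sqrt n)$, and reading $o(\sqrt n)$ records cannot improve on ignoring the request by more than a constant factor in KL divergence.

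## 1 Introduction

Data protection law allows individuals to withdraw their records from trained models. A Bayesian model is often held as a collection of samples produced by Markov chain Monte Carlo (MCMC), and drawing them again requires passes over all retained data.

To avoid this, Fu, He, Xu and Tao [7] add to each sample the influence-function shift

$$\big(\mathbb E\,\nabla^2\log p(\theta,S)\big)^{-1}\,\mathbb E\,\nabla\log p(z\mid\theta),$$

where $S$ is the dataset, $z$ is the withdrawn record, and expectations are over the posterior. They certify the result in KL divergence when the posteriors are exactly Gaussian, and test it on mixtures and Bayesian neural networks.

However, a shift cannot in general reproduce the new posterior, as the follow-up [6] points out. Mixtures and networks also need not have Gaussian posteriors, even asymptotically. Two questions remain. Can a posterior sample forget a record completely, at a cost that does not grow with the dataset? Is Gaussianity a convenience of the analysis, or a requirement?

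We answer both, measuring cost by the number of retained records read.

- **Exact forgetting at constant cost (Theorem 4.1).** With a Lipschitz Hessian, zero error is attained with $O(1)$ expected reads on regular datasets. The likelihood may be non-convex and misspecified. Regularity affects only the cost, never the correctness.
- **Optimality (Theorems 5.1 and 5.2).** Removing $m$ records costs $\Theta(m)$. If the Hessian is only $\alpha$-Hölder, one removal costs $\Theta(n^{(1-\alpha)/2})$. The three derivatives assumed in [7] are thus the threshold for constant cost.
- **The Bernstein–von Mises barrier (Theorem 6.1).** On a finite data space, cost $O(\sqrt n)$ is always attainable under mild conditions. Cost $o(\sqrt n)$ is attainable exactly when the posterior is asymptotically Gaussian in function space.

The algorithm combines an influence step with a small descent step on the retained data. The descent makes the sample slightly too concentrated, so that its density is *everywhere* at most $1+O(1/n)$ times the target. A correction made with probability $O(1/n)$ then gives exactness. The lower bounds use a different observation: removing one record can make a posterior sample more informative about the other records, and this information can only come from reading them.

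Sections 2 and 3 cover earlier work and tools. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the dichotomy. Longer proofs are in the appendices.

## 2 Related Works

**Forgetting.** Newton updates [8], variational unlearning [13], sample shifts [6, 7] and Langevin unlearning [3] are approximate. Bermudez *et al.* [2] and Montcho *et al.* [12] characterize exact deletion as an operation on measures, whereas we act on a sample. Ullah *et al.* [16] obtain exact unlearning by coupling, recomputing with a probability governed by total variation stability. We also use rare recomputation. Neighboring posteriors are typically $\Theta(n^{-1/2})$ apart, so keeping the old sample leads to cost $\sqrt n$. Moving it first brings the probability down to $O(1/n)$. Radić *et al.* [15] prove limits on unlearning with no access to retained data.

**Sampling with few data accesses.** The closest result is by Lee *et al.* [11]. They update a log-concave posterior after an insertion with $\mathrm{poly}(\log n,1/\varepsilon)$ gradients, using cached gradients. Their samples are approximate but nearly independent across updates. Ours are exact but dependent. Feng *et al.* [5] give exact dynamic samplers for discrete graphical models. Cornish *et al.* [4] obtain constant cost per MCMC step for a fixed posterior after precomputing control variates. Johndrow *et al.* [10] bound the mixing of subsampling MCMC by comparing datasets that subsamples cannot distinguish. Our lower bound uses such datasets too, but applies to all algorithms, even though they start from an exact sample of a neighboring posterior.

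**Singular models.** Watanabe [18] developed the asymptotic theory of mixtures and networks. We connect his learning coefficient to the cost of forgetting.

## 3 Preliminaries

Let $\Pi$ be a prior on $\Theta$, $p_\theta(z)$ a likelihood, and $\ell(\theta,z)=-\log p_\theta(z)$. The retained data are $R=(z_1,\dots,z_n)$, with posterior $\pi_R$ and empirical loss $U=\frac1n\sum_i\ell(\cdot,z_i)$.

**Definition 3.1.** A *forgetting algorithm* knows the model and $n$. It receives the withdrawn record $z$ and a sample $X\sim\pi_{R+z}$, reads entries of $R$ adaptively, and outputs $Y$. Its *cost* $T$ is the number of distinct entries read. Following [7], it is *$\varepsilon$-certified* on $R$ if $\mathrm{KL}(\mathrm{Law}(Y)\|\pi_R)\le\varepsilon$ for every $z$. It is *exact* if it is $0$-certified on every $R$.

Requests do not depend on $X$. We use three standard tools.

**Completion** (as in splitting [14]). Suppose a procedure outputs a point or aborts, and the sub-probability law $Q_R$ of its output satisfies $Q_R\le\pi_R$ for every $R$. On aborting, read all of $R$ and sample from $\pi_R-Q_R$, normalized. The result is exact. We always abort a procedure that attempts more than $n$ reads, counted with repetition. This only decreases $Q_R$. If the uncapped procedure makes $N\le\infty$ reads, the cost is at most $\min(N,n)$, unless it aborts for another reason.

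**Sequential test** [17]. Run independent rounds, each passing with probability $s$. Accept once passes outnumber failures by a margin $b$. If $s<1/2$, the test ever accepts with probability $(s/(1-s))^b$. If $s\ge3/4$, it accepts after at most $2b$ rounds in expectation.

**Linear Bernoulli factory** [9, Theorem 1]. Let $A>1$ and $\epsilon\in(0,1)$. Given independent coins of unknown bias $p$ with $Ap\le1-\epsilon$, one can produce a coin of bias $Ap$ using $O(A/\epsilon)$ coins in expectation.

## 4 Exact Forgetting in Regular Models

**Assumption 4.1.** Let $L\ge1$ and $\alpha\in(0,1]$. The set $\Theta\subset\mathbb R^d$ is a convex body of diameter at most $L$. The prior has density $e^{-\ell_0}$ on $\Theta$, where $\ell_0$ is $L$-Lipschitz. Each $\ell(\cdot,z)$ extends to $\mathbb R^d$ with

$$|\nabla\ell|\le L,\qquad\|\nabla^2\ell\|\le L,\qquad\|\nabla^2\ell(x,z)-\nabla^2\ell(y,z)\|\le L|x-y|^\alpha .$$

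**Definition 4.1.** For $\gamma\in(0,1]$, the dataset $R$ is *$\gamma$-regular* if some $\hat\theta$ satisfies $B(\hat\theta,\gamma)\subset\Theta$ and $U(\theta)\ge U(\hat\theta)+\gamma|\theta-\hat\theta|^2$ on $\Theta$.

In this section, $C$ and $1/c$ denote quantities bounded by polynomials in $d,L,1/\gamma$, for fixed $\alpha$. We assume $n$ exceeds such a quantity, since otherwise we can read all of $R$.

### 4.1 Forgetting Algorithm

Set

$$r=\tfrac14\Big(\frac{\gamma}{8L}\Big)^{1/\alpha},\quad\delta=\frac{\gamma r^2}{80},\quad a=\frac1{4L},\quad\eta=\frac\gamma{8L},\quad h=n^{-1/2},\quad\kappa=n^{(1-\alpha)/2}.$$

Let $D(x,z)$ be the symmetric part of the matrix with columns $(\nabla\ell(x+he_k,z)-\nabla\ell(x,z))/h$, and let $H(x)$ be its average over $R$. Then $\|D-\nabla^2\ell\|\le L\sqrt d\,h^\alpha\le\gamma/8$, and $H$ is $L\sqrt d\,\kappa$-Lipschitz. Write $g=\ell(\cdot,z)$ for the loss to be removed.

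Stochastic Neumann series [1] estimate $H^{-1}\nabla g$, and [7] uses them for forgetting. We need an estimate that is both unbiased and bounded, although the matrices $D$ may be indefinite.

**Lemma 4.1.** There is a procedure whose output $v$, whenever it halts, satisfies $|v|\le1$. If $H(x)\succeq\frac\gamma2I$, it makes at most $C$ reads in expectation and $\mathbb Ev=2\eta H(x)^{-1}\nabla g(x)$.

*Proof.* Suppose we can sample a vector $W$ with $|W|\le3$ and $|\mathbb EW|\le1-\eta$. We first produce a vector in the unit ball with the same mean.

Put $A=6\sqrt d/\eta$, and let $\bar W$ be the average of $\lceil72A/\eta^2\rceil$ copies of $W$. Write $\bar W=W_0+\Delta$, where $W_0$ is the projection onto the ball of radius $1-\eta/2$. By Chebyshev's inequality, $\mathbb P(\Delta\ne0)\le1/(2A)$. Fresh copies of $\Delta$ give coins of bias $\mathbb E\Delta_k^\pm/3\le1/(2A)$, where $\Delta_k^\pm$ are the positive and negative parts of the $k$th coordinate. The factory turns them into coins $\beta_k^\pm$ of bias $A\,\mathbb E\Delta_k^\pm/3$. The vector

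$$W_0+\frac3A\sum_k(\beta_k^+-\beta_k^-)e_k$$

has mean $\mathbb EW$. Its norm is at most $1$, whether or not $|\mathbb EW|\le1-\eta$.

Let $v_0=\nabla g(x)/L$. Given $v_j$, obtain $v_{j+1}$ by this construction from

$$W=(1-\eta)^{-1}\big(I-D(x,z_i)/2L\big)v_j,\qquad i\text{ uniform}.$$

If $H(x)\succeq\frac\gamma2I$, then $|\mathbb E[W\mid v_j]|\le(1-2\eta)/(1-\eta)\le1-\eta$. Return $v_j$ at an independent index $j$ with law $\eta(1-\eta)^j$. The mean is $\eta\sum_j(I-H/2L)^jv_0=2\eta H^{-1}\nabla g$. The expected number of steps is at most $1/\eta$, and each makes at most $C$ expected reads. ∎

We remove $g$ in $K=\lceil K_0\kappa\rceil$ equal stages. The constants $K_0\ge\max(2d/(\eta a),4L^2)$, $N_1$ and $C_1$ are chosen in the analysis. A stage has target density $\pi\propto f$, where

$$f=\mathbf 1_\Theta\,e^{-nU-\varphi},\qquad\varphi=\ell_0+\tau g,\qquad\tau=\tfrac{K-1}K,\dots,\tfrac1K,0 .$$

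Its input $x$ has density proportional to $fe^{-g/K}$. Fix a $(\delta/L)$-net $\mathcal N\subset\Theta$ of size at most $(3L^2/\delta)^d$. A stage is the completion, with target $\pi$, of the following procedure.

1. **Screen.** Run the sequential test with margin $2$. A round draws $N_1$ records uniformly with replacement and forms the averages $\hat U$ of $\ell$ and $\hat H$ of $D$. It passes if $B(x,4r)\subset\Theta$, $\hat H(x)\succeq\frac32\gamma I$, and $\hat U(\theta)\ge\hat U(x)+3\delta$ for all $\theta\in\mathcal N$ with $|\theta-x|\ge r/2$.
2. **Move.** With $v$ from Lemma 4.1 and $i$ uniform, put
$$\hat\mu=\frac d{2\eta aK}\,v-2a\nabla\ell(x,z_i),\qquad|\hat\mu|\le\tfrac34 .$$
Draw a uniform coordinate $k$ and a sign $\sigma$ with mean $\hat\mu_k$. Set $y=x+\frac an\sigma e_k$.
3. **Release.** Abort if $y\notin\Theta$. Otherwise abort with probability $C_1/n$, and output $y$ with the remaining probability.

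### 4.2 Theoretical Guarantee

Call $x$ *safe* if $B(x,4r)\subset\Theta$, $\nabla^2U(x)\succeq\gamma I$, and $U(\theta)\ge U(x)+\delta$ for all $\theta\in\Theta$ with $|\theta-x|\ge r$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** For a suitable $N_1\le C$, the following hold.

(a) At an unsafe point, a round passes with probability at most $1/4$.

(b) If $R$ is $\gamma$-regular and $|x-\hat\theta|\le\delta/L$, then $x$ is safe and a round passes with probability at least $3/4$.

(c) If a safe point exists, then $U$ has a unique minimizer $\hat\theta$ on $\Theta$, all safe points lie within $r$ of it, and $R$ is $(\delta/L^2)$-regular. On $B(\hat\theta,3r)\subset\Theta$ we have $H\succeq\frac\gamma2I$ and $|\nabla U(\theta)|\ge\frac\gamma2|\theta-\hat\theta|$. Both the input and the target satisfy $\mathbb E|\theta-\hat\theta|^2\le C/n$.

Suppose a safe point exists. Let $P(x,y)$ be the probability that step 2 sends $x$ to $y$. Summing over the $2d$ possible predecessors of $y$, define

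$$w(y)=\sum_xP(x,y)\,\frac{f(x)}{f(y)}\,e^{-(g(x)-g(\hat\theta))/K}.\tag{1}$$

**Lemma 4.3.** For a suitable $K_0\le C$ and all $y\in B(\hat\theta,2r)$,

$$-C|y-\hat\theta|^2-C/n\;\le\;\log w(y)\;\le\;-c|y-\hat\theta|^2+C/n .$$

**Theorem 4.1.** Under Assumption 4.1, the algorithm is exact. For every $\gamma$-regular $R$ and every $z$,

$$\mathbb ET\le Cn^{(1-\alpha)/2}.$$

In particular, $\mathbb ET\le C$ when the Hessians are Lipschitz. The same holds for inserting a record.

*Proof.* Consider one stage, and let $q$ be the sub-density of the released point. We show $q\le\pi$ on every dataset.

Suppose first that no predecessor of $y\in\Theta$ is safe. Screening accepts each with probability at most $1/9$, and $\sum_xP(x,y)\le7/4$. The input density at a predecessor is at most

$$\pi(y)\exp(aL+2aL/n+L^2/K)\le e^{3/4}\pi(y).$$

Hence $q(y)\le\frac7{36}e^{3/4}\pi(y)<\pi(y)/2$.

Otherwise $y\in B(\hat\theta,2r)$. Step 2 alone produces the density $\omega\pi w$ on $\Theta$, where $\omega^{-1}=\mathbb E_\pi e^{-(g-g(\hat\theta))/K}$. Its mass is at most $1$, so Lemmas 4.2(c) and 4.3 give

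$$\omega^{-1}\ge\int_{B(\hat\theta,2r)}\pi w\ge1-C/n .$$

Thus $\omega w(y)\le1+C/n$, and $q(y)\le(1-C_1/n)\,\omega w(y)\pi(y)\le\pi(y)$ for a suitable $C_1$. Each stage is therefore exact, and so is their composition.

Now let $R$ be $\gamma$-regular. By Lemma 4.2(c), the input lies within $\delta/L$ of $\hat\theta$ except with probability $C/n$. There, steps 1 and 2 make at most $C$ expected reads and $y\in\Theta$. Each stage thus costs at most $C+n\cdot(C+C_1)/n$, and there are $K$ stages.

For an insertion, let $R$ be the enlarged dataset and take $g=-\ell(\cdot,z)$. ∎

**Corollary 4.1.** Let $\alpha=1$, and let the records be i.i.d. with a population loss satisfying the condition of Definition 4.1. Run the algorithm with $\delta/L^2$ in place of $\gamma$. With probability at least $1-e^{C-cn}$ over the data, any fixed sequence of $m\le cn$ deletions and insertions is served exactly at expected cost at most $Cm$.

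*Proof.* Let $\theta^*$ be the population minimizer. By Hoeffding's inequality, with this probability $\nabla^2U(\theta^*)$ is within $\gamma/2$ of its mean, and $U(\theta)-U(\theta^*)$ is within $\delta/2$ of its mean for all $\theta\in\mathcal N$. After $cn$ edits these errors are at most $\gamma$ and $\delta$. So $\theta^*$ stays safe, and Lemma 4.2(c) gives regularity. ∎

**Remark 4.1.** The algorithm is a Markov kernel sending $\pi_{R+z}$ to $\pi_R$. If the input comes from an inexact sampler, its KL error therefore never increases, however many requests are served.

### 4.3 Efficient Implementation

Completion was defined without regard to computation. On regular data it reduces to ordinary operations. By a *retraining* we mean computing $\hat\theta$ and one draw from $\pi_R$.

**Proposition 4.1.** If $R$ is known to be $\gamma$-regular, an exact stage can be implemented with $O(1)$ expected evaluations of $\ell$ and $\nabla\ell$ and $O(1/n)$ expected retrainings.

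The proof is in Appendix A. These constants do not depend on $n$, but may be exponential in the other parameters.

## 5 Lower Bound Analysis

Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. Processing a sample without new information cannot decrease it, but forgetting may require a decrease.

**Theorem 5.1.** Let $R,R'$ be datasets of size $n$, each stored in uniformly random order. Suppose every value occurring in either one occurs at least $c_0n$ times in both, with counts differing by at most $M\sqrt n$. If an algorithm removing a set of records $S'$ is $\varepsilon$-certified on both, then for large $n$,

$$\sqrt{\mathbb E_RT\cdot\mathbb E_{R'}T}\;\ge\;cn\Big(\mathcal A(\pi_{R+S'},\pi_{R'+S'})-\mathcal A(\pi_R,\pi_{R'})-2\sqrt\varepsilon\Big),$$

where $c>0$ depends only on $c_0$ and $M$.

*Proof.* Fix the input $x$ and the random seed, and let $\bar T,\bar T'$ be the conditional expected costs. Let $P,P'$ be the laws of the sequence of values read, truncated at $t_0=\lfloor c_0n/2\rfloor$ reads. Each new read is a draw without replacement. Before time $t_0$, the $\chi^2$ divergence between the two laws of the next value is at most

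$$\frac1{c_0}\cdot\frac{M^2n}{(n/2)(c_0n/2)}=\frac Cn .$$

The chain rule gives $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')\le C\bar T/n$.

On $\{T<t_0\}$, the output is the same function of the transcript for both datasets. Since $\sqrt{PP'}\le2P+\frac14(\sqrt P-\sqrt{P'})^2$ and $P(T\ge t_0)\le\bar T/t_0$, the other transcripts contribute at most $C\bar T/n$ to $\mathcal A(P,P')$. The conditional output laws therefore have affinity at least $1-C\bar T/n$. By symmetry it is at least $1-C\sqrt{\bar T\bar T'}/n$.

Integrate over the seed and against $\sqrt{d\pi_{R+S'}\,d\pi_{R'+S'}}$. By Cauchy–Schwarz and data processing, the output laws have affinity at least

$$\mathcal A(\pi_{R+S'},\pi_{R'+S'})-\frac Cn\sqrt{\mathbb E_RT\cdot\mathbb E_{R'}T}.$$

Their root densities are within $\sqrt\varepsilon$ in $L^2$ of those of the targets. So their affinity is also at most $\mathcal A(\pi_R,\pi_{R'})+2\sqrt\varepsilon$. ∎

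This inequality shows that the rates of Section 4 cannot be improved. The calculation is in Appendix B.

**Theorem 5.2.** For each $\alpha\in(0,1]$ there is a fixed one-dimensional model satisfying Assumption 4.1 with the following property. For large $n$, every exact algorithm has expected cost at least $cn^{(1-\alpha)/2}$ for some request on some $\frac12$-regular dataset. For $\alpha=1$, removing $m\le n$ records costs at least $cm$, even as one batch.

## 6 Forgetting in Singular Models

We now drop smoothness and regularity, and allow any parameter space.

**Assumption 6.1.** The data space $\mathcal Z$ is finite, and $p_\theta(z)\ge c_0>0$ for all $\theta,z$. The records, including the withdrawn one, are i.i.d. from $p^*$. The prior mass $V(t)=\Pi(|p_\theta-p^*|\le t)$ satisfies $V(2t)\le CV(t)$ for all $t>0$.

The last condition holds if $V(t)\asymp t^{2\lambda}\log^j(1/t)$ near zero. This is the usual form for realizable analytic models, where $\lambda$ is the learning coefficient [18]. From here on, constants depend on the model and on $p^*$.

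Let $\pi_n^*\propto e^{-n\mathrm{KL}(p^*\|p_\theta)}\Pi$ be the posterior for data with frequencies exactly $p^*$.

**Definition 6.1.** A *limit posterior* is a weak limit point of the laws of $\sqrt n(p_\theta-p^*)$ under $\pi_n^*$. The model has the *Bernstein–von Mises property* if every limit posterior is Gaussian, possibly degenerate.

These laws are tight. For random data the limits are exponential tilts of limit posteriors, and tilting preserves Gaussianity and its failure.

**Theorem 6.1.** Under Assumption 6.1, let $T_n^*$ be the infimum of the expected cost over exact algorithms.

1. $T_n^*=O(\sqrt n)$, by an algorithm that does not know $p^*$.
2. $T_n^*=o(\sqrt n)$ if and only if the model has the Bernstein–von Mises property.
3. If no limit posterior is Gaussian, then $T_n^*=\Theta(\sqrt n)$. Moreover, there is $c>0$ such that the following holds for large $n$. Any algorithm that is $(c/n)$-certified on all datasets with frequencies within $1/(c\sqrt n)$ of $p^*$ has expected cost at least $c\sqrt n$. Leaving the sample unchanged is $O(1/n)$-certified on these datasets.

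**Corollary 6.1.** Part 3 applies in each of the following cases.

(a) Assumption 6.1 holds with $V(t)\asymp t^{2\lambda}\log^j(1/t)$, and $2\lambda$ is not an integer.

(b) *Overfitted mixture.* The model is $w\,\mathrm{Bin}(k,q_1)+(1-w)\mathrm{Bin}(k,q_2)$ with $k\ge2$. The prior is uniform on $[0,1]\times[\frac14,\frac34]^2$, and $p^*=\mathrm{Bin}(k,\frac12)$.

(c) *Bayesian neural network.* Inputs $x$ are uniform on the standard basis of $\mathbb R^k$. A binary label has logit $\sum_{j\le H}a_j\tanh(w_j\cdot x)$, with $1\le H<k$. All weights have independent uniform priors on $[-1,1]$, and the true labels are fair coins.

Both results are proved in Appendix C.

**Remark 6.1.** The upper bounds of Theorem 6.1 count reads, not computation, and the algorithm in part 2 may depend on $p^*$. The lower bounds allow both freedoms. They do require that the sample be the only stored state, since stored counts would determine the posterior. In these models, any cheaper method must keep additional information about the data.

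## 7 Conclusion

A posterior sample of a smooth regular model can forget a record exactly after reading a constant number of other records in expectation. The cost grows polynomially as soon as the Hölder exponent of the Hessian falls below one. On finite data spaces, asymptotic Gaussianity is necessary and sufficient for a cost below $\sqrt n$, so the Gaussian hypothesis of [7] reflects a real limit of sample-based forgetting. The dichotomy for continuous data, and requests chosen after seeing the sample, remain open.

## Appendix A: Proofs in Section 4

**Proof of Lemma 4.2.** Call a round *accurate* if $\|\hat H(x)-\nabla^2U(x)\|\le\gamma/4$ and $\hat U(\theta)-\hat U(x)$ is within $\delta$ of $U(\theta)-U(x)$ for all $\theta\in\mathcal N$. By Hoeffding's inequality and a union bound, some $N_1\le C$ makes this probability at least $3/4$.

(a) If an accurate round passes, then $\nabla^2U(x)\succeq\frac54\gamma I$. Any $\theta\in\Theta$ with $|\theta-x|\ge r$ is within $\delta/L$ of a net point at distance at least $r/2$ from $x$. Hence $U(\theta)-U(x)\ge3\delta-\delta-\delta$, and $x$ is safe.

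(b) Regularity gives $B(x,4r)\subset\Theta$ and $\nabla^2U(\hat\theta)\succeq2\gamma I$, so $\nabla^2U(x)\succeq\frac{15}8\gamma I$. If $|\theta-x|\ge r/2$, then $|\theta-\hat\theta|\ge r/4$, so $U(\theta)-U(x)\ge\gamma r^2/16-\delta=4\delta$. Thus $x$ is safe and every accurate round passes.

(c) If $x$ is safe, then $\nabla^2U\succeq\frac78\gamma I$ on $B(x,4r)$, and every minimizer lies in $B(x,r)$. This gives uniqueness and the claims on $B(\hat\theta,3r)$. The bound $U(\theta)-U(\hat\theta)\ge(\delta/L^2)|\theta-\hat\theta|^2$ follows from strong convexity inside $B(x,4r)$ and from the gap $\delta$ outside.

For both densities, the tilt of $e^{-nU}$ has a $2L$-Lipschitz logarithm. Relative to its value at $\hat\theta$, each density is at least $e^{-3L}$ on $B(\hat\theta,h)$ and at most $\exp(2L^2-cn|\theta-\hat\theta|^2)$ everywhere. Hence $\mathbb P(n|\theta-\hat\theta|^2\ge t)\le\min(1,e^{C-ct/2})$, which gives the moment bound. ∎

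**Proof of Lemma 4.3.** On $B(\hat\theta,3r)$, the mean of $\hat\mu$ is

$$\mu=\frac d{aK}H^{-1}\nabla g-2a\nabla U .$$

It is $C$-Lipschitz because $K\ge\kappa$, and $|\mu|\le3/4$. The error constants below do not depend on $K_0$. For $x=y-\frac an\sigma e_k$,

$$P(x,y)=\frac{1+\sigma\mu_k(y)}{2d}\,e^{O(1/n)},\qquad\frac{f(x)}{f(y)}=e^{a\sigma\partial_kU(y)+O(1/n)},\qquad g(x)=g(y)+O(1/n).$$

Let $\xi=a\sigma\partial_kU(y)$, where $(k,\sigma)$ has law $(1+\sigma\mu_k(y))/2d$. Then $|\xi|\le1/4$, and with all functions evaluated at $y$,

$$\mathbb E\xi=\frac1K\nabla g^\top H^{-1}\nabla U-\frac{2a^2}d|\nabla U|^2,\qquad\mathbb E\xi^2=\frac{a^2}d|\nabla U|^2 .$$

Since $\mathbb E\xi\le\log\mathbb Ee^\xi\le\mathbb E\xi+\mathbb E\xi^2$, there is $\vartheta\in[1,2]$ with

$$\log w(y)=\frac{\mathcal E}K-\vartheta\frac{a^2}d|\nabla U|^2+O(1/n),\qquad\mathcal E=\nabla g^\top H^{-1}\nabla U-\big(g(y)-g(\hat\theta)\big).$$

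Put $u=y-\hat\theta$. Then $\nabla U=Hu+O(|u|^{1+\alpha}+h^\alpha|u|)$ and $g(y)-g(\hat\theta)=\nabla g^\top u+O(|u|^2)$. Applying $t^{1+\alpha}+t\le2(1+t^2)$ at $t=|u|/h$,

$$|\mathcal E|\le C(|u|^{1+\alpha}+h^\alpha|u|)\le C\kappa\,(|u|^2+1/n).$$

Finally, $\frac\gamma2|u|\le|\nabla U|\le L|u|$. Choosing $K_0$ with $C/K_0\le a^2\gamma^2/(8d)$ gives both bounds. ∎

**Proof of Proposition 4.1.** Since $g$ has oscillation at most $L^2$, rejection sampling gives a draw from the stage target $\pi$ with $O(1)$ expected retrainings.

Run steps 1 and 2. If the cap on reads is reached, compute $\hat\theta$. If then $|x-\hat\theta|\le\delta/L$, treat screening as accepted and run step 2 to its end. In any other case of reaching the cap or leaving $\Theta$, output a fresh draw from $\pi$. All these events have probability $O(1/n)$.

Conditionally on no fresh draw, the resulting point $Y$ has density proportional to $\pi\bar w$. Here $\bar w$ is $e^{-C/n}$ times the sum (1), with $P$ replaced by the transition probability of this modified procedure. Write $u=y-\hat\theta$. Lemma 4.3 and the first case in the proof of Theorem 4.1 give

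$$0\le1-\bar w(y)\le C(1/n+|u|^2),\qquad\text{and}\qquad\bar w(y)\le1-c\ \text{ if }|u|>\delta/2L .$$

We independently generate a point with sub-density $\pi(1-\bar w)$. We output it if it exists, and $Y$ otherwise. The output then has density $\pi(1-\bar w)+\pi\bar w=\pi$.

To generate the point, let $s=\sqrt{L/\gamma}$. With probability $p=C_2/n$, draw $\theta\sim\pi$ and set $y=\hat\theta+s(\theta-\hat\theta)$. Its density is $\nu(y)=s^{-d}\pi(\hat\theta+u/s)$. Since $U(\hat\theta+u/s)-U(\hat\theta)\le\gamma|u|^2/2$, we have $\pi/\nu\le Ce^{-n\gamma|u|^2/2}$ on $\Theta$. This ratio is computable in two passes over $R$. Keep $y\in\Theta$ with probability $(\pi/\nu)(1-\bar w)/p$, which is at most $1$ for large $C_2$.

For $|u|\le\delta/2L$, the value $\bar w(y)$ is explicit from $\mu$ and takes $O(n)$ evaluations. For larger $|u|$ we have $\pi/(p\nu)\le1$, so a coin of bias $\bar w(y)$ suffices. Running the modified procedure from a uniformly chosen predecessor gives an unbiased estimate of $\bar w(y)$ in $[0,5d]$. The factory then yields the coin from $O(1)$ expected runs. In both cases, $O(n)$ expected evaluations are spent with probability $O(1/n)$. ∎

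## Appendix B: Proofs in Section 5

We first compute the affinity gap when posteriors have the form $\pi_G\propto e^{\langle G,v(\theta)\rangle}\pi_0$. Let $R,R'$ correspond to $G,G'$, and put $\bar G=(G+G')/2$. Since $\sqrt{\pi_G\pi_{G'}}\propto\pi_{\bar G}$,

$$\mathcal A(\pi_{R+z},\pi_{R'+z})=\mathcal A(\pi_R,\pi_{R'})\,\frac{\mathbb E_{\bar G}\,p_\theta(z)}{\sqrt{\mathbb E_G\,p_\theta(z)\;\mathbb E_{G'}\,p_\theta(z)}}.$$

Suppose $p_\theta(z)\propto1+\langle s,v\rangle/\sqrt n+O(|v|^2/n)$ and $v$ has bounded second moments under these three laws. With $\bar v_n(G)=\mathbb E_Gv$, we obtain

$$\mathcal A(\pi_{R+z},\pi_{R'+z})-\mathcal A(\pi_R,\pi_{R'})=\mathcal A(\pi_R,\pi_{R'})\frac{\langle s,\Gamma_n\rangle}{\sqrt n}+O(1/n),\qquad\Gamma_n=\bar v_n(\bar G)-\frac{\bar v_n(G)+\bar v_n(G')}2.\tag{2}$$

**Proof of Theorem 5.2.** Take the uniform prior on $[-1,1]$ and $\mathcal Z=\{-1,0,1\}$. Let

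$$p_\theta(\pm1)=\tfrac14\exp\big(\pm\theta-\theta^2/2-\mathbf 1_{\{\alpha<1\}}|\theta|^{2+\alpha}\big),$$

and let $p_\theta(0)\ge1/2$ be the remaining mass. Assumption 4.1 holds after a smooth cutoff outside $[-1,1]$. We use datasets with entries $\pm1$ summing to $G\sqrt n$, with $G$ bounded. For large $n$ they are $\frac12$-regular and satisfy the hypotheses of Theorem 5.1.

Let $\alpha<1$, $v=\sqrt n\theta$ and $\epsilon=n^{-\alpha/2}$. The posterior of $v$ is proportional to $\exp(Gv-v^2/2-\epsilon|v|^{2+\alpha})$ on $|v|\le\sqrt n$. Hence, locally uniformly in $G$,

$$\bar v_n(G)=G-\epsilon\psi'(G)+O(\epsilon^2),\qquad\psi(G)=\mathbb E|G+N(0,1)|^{2+\alpha}.$$

Since $\psi$ grows faster than quadratically, the continuous function $\psi'$ is not affine. So for some fixed pair $G,G'$, and attainable values converging to it, $|\Gamma_n|\ge c\epsilon$. Also $\mathcal A(\pi_R,\pi_{R'})\to e^{-(G-G')^2/8}>0$. Take $z=s=\operatorname{sign}\Gamma_n$. The gap in (2) is at least $cn^{-(1+\alpha)/2}$, and Theorem 5.1 gives the claim.

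Let $\alpha=1$, and remove $m\le n$ records equal to $1$. Up to exponentially small truncation errors, the posteriors are Gaussian with variances $1/(n+m)$ and $1/n$. Take $\Delta=G-G'\to1$. Up to those errors the gap is

$$e^{-\Delta^2n/(8(n+m))}-e^{-\Delta^2/8}\ge cm/n,$$

and Theorem 5.1 gives cost at least $cm$. ∎

## Appendix C: Proofs in Section 6

### C.1 Coordinates

For a dataset with frequencies $\hat p$, put $G=\sqrt n(\hat p-p^*)$. For i.i.d. data, $\mathbb E|G|^2\le1$. Define $v(\theta)\in\mathbb R^{\mathcal Z}$ by

$$v_z=\sqrt n\Big(\log\frac{p_\theta(z)}{p^*(z)}+\mathrm{KL}(p^*\|p_\theta)\Big).$$

Then $\langle p^*,v\rangle=0$ and $\pi_R\propto e^{\langle G,v\rangle}\pi_n^*$. As probabilities are bounded below,

$$|v|^2\asymp n|p_\theta-p^*|^2\asymp n\,\mathrm{KL}(p^*\|p_\theta),\qquad p_\theta(z)=p^*(z)\big(1+v_z/\sqrt n+O(|v|^2/n)\big).$$

Let $\nu_n$ be the law of $v$ under $\pi_n^*$. The normalizer of $\pi_n^*$ is at least $cV(n^{-1/2})$, and doubling gives $V(tn^{-1/2})\le C(1+t)^CV(n^{-1/2})$. Summing over shells shows that the normalizer is $\asymp V(n^{-1/2})$ and that $\int e^{c|v|^2}d\nu_n\le C$.

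Thus $(\nu_n)$ is tight, and its limit points are invertible linear images of the limit posteriors. Along a convergent subsequence, the Laplace transforms and their derivatives converge locally uniformly.

Young's and Jensen's inequalities give $\mathbb E_Ge^{c|v|^2/2}\le e^{C(1+|G|^2)}$. Hence, for every $G$,

$$\mathbb E_G|v|^2\le C(1+|G|^2).\tag{3}$$

The input has density $\rho_G^0=p_\theta(z)/\mathbb E_Gp_\theta(z)\le1/c_0$ relative to $\pi_R$. By (3),

$$|\rho_G^0-1|\le\frac{C(1+|v|+|G|)}{\sqrt n},\qquad\rho_G^0=1+\frac{(v-\bar v_n(G))_z}{\sqrt n}+O\Big(\frac{1+|v|^2+|G|^2}n\Big).\tag{4}$$

In particular, $\mathrm{KL}(\pi_{R+z}\|\pi_R)\le\mathbb E_G(\rho_G^0-1)^2\le C(1+|G|^2)/n$. This is the last claim of Theorem 6.1.

### C.2 The lower bounds in Theorem 6.1

Suppose $\nu_n\to\nu$ along a subsequence, with $\nu$ not Gaussian. Then $\bar v_n\to\bar v=\nabla\log\int e^{\langle\cdot,v\rangle}d\nu$, which is not affine. Since $\bar v$ is invariant under translation by multiples of $p^*$, it is not affine on the hyperplane $\sum_zG_z=0$ either.

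So some $G,G'$ in this hyperplane have $\Gamma=\lim\Gamma_n\ne0$. Because $\langle p^*,\Gamma\rangle=0$, some coordinate $\Gamma_z$ is positive. By (2) with $s=e_z$, the affinity gap is at least $c/\sqrt n$ for all pairs of datasets in fixed neighborhoods of $G$ and $G'$.

Given its counts, an i.i.d. dataset is in uniformly random order. For $\varepsilon\le c'/n$ with $c'$ small, Theorem 5.1 gives $\mathbb E_RT\cdot\mathbb E_{R'}T\ge cn$ for every such pair. Hence the cost is at least $\sqrt{cn}$ throughout one of the two neighborhoods. By the central limit theorem each has probability bounded below, and $z$ is requested with probability $p^*(z)$. The expected cost is therefore $\Omega(\sqrt n)$ along the subsequence.

This proves necessity in part 2. If the lower bound of part 3 failed, there would be counterexamples with $c\to0$ and $n\to\infty$. Passing to a subsequence on which $\nu_n$ converges contradicts what we just proved.

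### C.3 An audit

**Lemma C.1.** Suppose a procedure outputs $\theta$ with sub-density $\rho_G(\theta)$ relative to $\pi_R$, where, for all $\theta$ and all attainable $G'$,

$$\rho_{G'}(\theta)\le1+C_0(1+|v|+|G'|)/\sqrt n.\tag{5}$$

It can be made exact at an additional expected cost, given $\theta$ and $G$, of at most $C\sqrt n(1+|v|+|G|)$. For $M\ge1$, this improves to $C\sqrt n/M$ if $|v|,|G|\le cM$ and

$$\rho_{G'}(\theta)\le1+1/(M\sqrt n)\quad\text{whenever }|G'|\le M.\tag{6}$$

The constants do not depend on $M$.

*Proof.* Since $|v|,|G'|\le C\sqrt n$, (5) bounds $\rho$ by a constant $M_0\ge2$. Given $\theta$, draw $u$ uniformly from $(0,1)$. Call a dataset *dangerous* if $\rho_{G'}(\theta)>1+u/2$ for it. If there is none, release $\theta$. Otherwise let $\varrho$ be the least distance from $p_\theta$ to the frequencies of a dangerous dataset, and abort if $\varrho=0$.

Run the sequential test with a margin $b$ such that $3^{-b}\le1/M_0$. A round samples $\lceil64/\varrho^2\rceil$ records with replacement, and passes if their frequencies are within $\varrho/2$ of $p_\theta$. Release $\theta$ if the test accepts. By Chebyshev's inequality, a round passes with probability at most $1/4$ if $R$ is dangerous, and at least $3/4$ if $|\hat p-p_\theta|\le\varrho/4$.

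Let $\rho=\rho_G(\theta)>1$. Then $R$ is dangerous with probability $\min(1,2(\rho-1))$. So $\theta$ is released with probability at most $2-\rho$ if $\rho\le3/2$, and at most $1/M_0$ otherwise. Both are at most $1/\rho$, so completion applies.

For the cost, put $t=u\sqrt n$. If $t\ge C(1+|v|+|G|)$, then (5) gives $\sqrt n\varrho\ge ct$ and $|\hat p-p_\theta|\le\varrho/4$. The expected cost is then at most $Cn/t^2$. For smaller $t$ it is at most $n$. Integrating with $du=dt/\sqrt n$ gives the first bound.

Under (6), for $t\ge2/M$ every dangerous dataset also has $|G'|>M$. Hence $\sqrt n\varrho\ge\max(M/2,c't)$ and $|\hat p-p_\theta|\le\varrho/4$. The expected cost is at most

$$\sqrt n\Big(\frac2M+C\int_0^\infty\frac{dt}{\max(M,t)^2}\Big)\le\frac{C\sqrt n}M.\qquad∎$$

Apply the lemma to the unchanged input, with $M_0=2/c_0$. The audit does not use $p^*$, and (3) and (4) give part 1 of Theorem 6.1.

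### C.4 Sufficiency in part 2

By tightness, it suffices to treat a subsequence with $\nu_n\to\nu=N(m_0,\Sigma)$. We fix a large $M$ and show $\limsup T_n^*/\sqrt n\le C/M$. Below, $\eta\le1/M$ is small depending on $M$, and then $n\to\infty$. Constants $C$ depend on neither $M$ nor $\eta$.

**A rare jump.** Let $F=m_0+\operatorname{range}\Sigma$, let $x^\circ$ denote the projection of $x$ onto $F$, and let $\phi$ be the density of $\nu$ on $F$. Put $s=\Sigma e_z$. Choose:

- a continuous probability density $\chi$ on $\operatorname{range}\Sigma$, supported in $B(0,\eta^2)$;
- a compactly supported $1$-Lipschitz function $\zeta$ with values in $[0,1]$, equal to $1$ on $B(0,M+1)$;
- a continuous function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $F$ and to $0$ beyond distance $\eta^2$ from $F$.

Define

$$J(x,y)=\zeta_0(x)\zeta_0(y)\,\frac{\zeta(y^\circ)\,\chi(x^\circ-y^\circ-\eta s)}{\eta\,\phi(y^\circ)},$$

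or $J=0$ if $\Sigma=0$. This function is continuous and compactly supported, and vanishes unless $|x-y|\le C\eta$. Set

$$I_n(y,G)=\int e^{\langle G,x-y\rangle}J(x,y)\,\nu_n(dx),\qquad E_n(y)=\int J(y,x)\,\nu_n(dx).$$

By equicontinuity, these converge uniformly in $y$ and $|G|\le M$ to the corresponding integrals $I,E$ against $\nu$.

For $y^\circ$ in the support of $\zeta$ and $\xi$ in the support of $\chi$,

$$\log\phi(y^\circ+\eta s+\xi)-\log\phi(y^\circ)=-\eta\,(y^\circ-m_0)_z+O_M(\eta^2).$$

Also $E(y)=\eta^{-1}\zeta_0(y)\int\chi(\xi)\,\zeta(y^\circ-\eta s-\xi)\,d\xi$. Therefore, for all $y$,

$$I(y,0)\le2/\eta,\qquad E(y)\le1/\eta,\qquad I(y,0)-E(y)\le C(1+|y|).\tag{7}$$

Since $\bar v(G)=m_0+\Sigma G$, for $y\in F$ and $|y|,|G|\le M$ we also have

$$I(y,G)-E(y)=-(y-\bar v(G))_z+O_M(\eta).\tag{8}$$

Both statements are trivial when $\Sigma=0$.

The procedure jumps from $\theta$ to $\theta'$ with sub-probability $n^{-1/2}J(v(\theta),v(\theta'))\,\pi_n^*(d\theta')$, and otherwise stays. The jump reads no data. After a jump, the procedure outputs $\theta'$ only if a sequential test with margin $1$ accepts. A round samples $\lceil\eta^2n\rceil$ records, and passes if their frequencies are within $4/(\eta\sqrt n)$ of $p^*$.

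A round passes with probability at least $3/4$ when $|G|\le2/\eta$, and $\mathbb P(|G|>2/\eta)\le\eta^2/4$. A jump has probability at most $2/(\eta\sqrt n)$ from any point. So this test has expected cost at most $C\eta\sqrt n$.

By Hoeffding's inequality, its acceptance probability satisfies $\beta(G)\le\min(1,Ce^{-c\eta^2|G|^2})$. On the support of $J$, it follows that for all attainable $G$,

$$\beta(G)\,e^{\langle G,x-y\rangle}\le\min\big(C,\;1+C\eta|G|\big).\tag{9}$$

**The resulting density.** View $\rho_G^0$ as a function of $v$. At a point with $v=y$, the output sub-density relative to $\pi_R$ is

$$\rho_G(y)=\rho_G^0(y)\Big(1-\frac{E_n(y)}{\sqrt n}\Big)+\frac{\beta(G)}{\sqrt n}\int\rho_G^0(x)\,e^{\langle G,x-y\rangle}J(x,y)\,\nu_n(dx).$$

On the support of $J$ we have $\rho_G^0(x)\le\rho_G^0(y)(1+C\eta/\sqrt n)$. Thus (4), (7) and (9) imply (5) for large $n$, with $C_0$ independent of $M$ and $\eta$.

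For $|y|,|G|\le M$, using $\beta\le1$,

$$\rho_G(y)\le1+n^{-1/2}\Big((y-\bar v(G))_z+I(y,G)-E(y)+o(1)\Big).$$

By (8) and uniform continuity, for small $\eta$ condition (6) holds at all $|y|\le M$ in a neighborhood of $F$ that does not depend on $n$.

**The cost.** Apply Lemma C.1, recalling that the output law is at most $M_0\pi_R$. There are three cases.

- If $|y|,|G|\le cM$ and $y$ is in this neighborhood, the cost is at most $C\sqrt n/M$.
- The event that $|y|,|G|\le cM$ and $y$ is outside it has probability $o(1)$, because $\nu(F)=1$. It contributes $o(\sqrt n)$.
- The remaining event contributes at most $C\sqrt n\,\mathbb E(1+|y|+|G|)^2/M\le C\sqrt n/M$, by (3).

Letting $M\to\infty$ finishes the proof of Theorem 6.1. ∎

### C.5 Proof of Corollary 6.1

(a) For fixed $t\le1$ and large $n$, the mass $\pi_n^*(\sqrt n|p_\theta-p^*|\le t)$ is comparable to $V(t/\sqrt n)/V(1/\sqrt n)\asymp t^{2\lambda}$, with constants independent of $t$. Every limit posterior therefore gives mass $\asymp t^{2\lambda}$ to small balls around zero. For a Gaussian whose support contains zero, this exponent is its rank, an integer.

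(b) Let $m_i$ be the $i$th moment of the mixing distribution about $1/2$. The vector $p_\theta-p^*$ is an injective linear function of $(m_1,\dots,m_k)$. Also $|m_i|\le m_2$ for $i\ge2$, and $m_2=m_1^2+w(1-w)(q_1-q_2)^2$. Hence

$$|p_\theta-p^*|\asymp|m_1|+w(1-w)(q_1-q_2)^2 .$$

For fixed $w$, the map $(q_1,q_2)\mapsto(m_1,q_1-q_2)$ preserves area. Therefore

$$V(t)\asymp t\int_0^1\min\Big(1,\sqrt{t/(w(1-w))}\Big)\,dw\asymp t^{3/2},$$

and (a) applies.

(c) Let $\Phi$ be the $k\times H$ matrix of activations, so that the vector of logits is $\Phi a$. To first order, $p_\theta-p^*$ is an injective linear image of $\Phi a$. Moreover,

$$\mathrm{KL}(p^*\|p_\theta)=\frac1k\sum_i\log\cosh\frac{(\Phi a)_i}2\asymp|\Phi a|^2,$$

with leading term $|\Phi a|^2/8k$.

The matrix $\Phi$ has a bounded density with bounded support. The quantity $\det(\Phi^\top\Phi)^{1/2}$ is the product of the distances from each column to the span of the preceding ones. These spans have codimension at least $2$, so $\mathbb E\det(\Phi^\top\Phi)^{-1/2}<\infty$. It follows that $V(t)\asymp t^H$, and Assumption 6.1 holds.

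Rescale $a$ by $\sqrt n$. By dominated convergence, the law of $\sqrt n\,\Phi a$ under $\pi_n^*$ tends to a mixture of the laws $N(0,4kP_\Phi)$. Here $P_\Phi$ is the projection onto the range of $\Phi$, and the mixing law of $\Phi$ is absolutely continuous.

This limit is symmetric, and its squared norm has law $4k\chi^2_H$. If it were Gaussian, it would have rank $H$. But since $H<k$, it gives mass zero to every fixed $H$-dimensional subspace. So the unique limit posterior is not Gaussian. ∎
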